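# It Is Undecidable Whether a Finite Preference Domain Admits Anonymous, Efficient, and Weakly Strategyproof Randomized Rules for Every Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents may report arbitrary weak preferences, no anonymous randomized rule for at least four agents and four alternatives is efficient and weakly strategyproof with respect to stochastic dominance. The usual remedy is to restrict the preferences. We prove that no algorithm can tell which restrictions work. Given a finite set of alternatives and a set of weak preference relations over them, it is undecidable whether an anonymous, efficient, and weakly strategyproof rule exists for every number of agents. This holds even under the promise that either deterministic rules exist for all electorates or randomized rules fail for all large ones. It therefore also covers deterministic rules and Gibbard's stronger notion of strategyproofness. Every impossibility of this kind has a finite base case that an SMT solver can refute, but no computable function of the number of alternatives bounds the number of agents in it.

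## 1 Introduction

Efficiency and strategyproofness are hard to reconcile with equal treatment of the agents. For deterministic rules, this is the message of the theorem by Gibbard (1973) and Satterthwaite (1975). Randomization offers a way out when preferences are strict, since one can let a randomly drawn agent decide (Gibbard, 1977). Ties close this way. Brandl, Brandt, Eberl, and Geist (2018) showed that, from four agents and four alternatives on, no anonymous and neutral randomized rule is efficient and strategyproof. This holds even if a manipulation only counts when it pays off for every utility function consistent with the manipulator's ranking. Brandt (2027) recently removed the assumption of neutrality.

Applications rarely involve all weak preferences, and the axioms are compatible on several smaller domains. Examples are strict, single-peaked (Moulin, 1980), and dichotomous preferences (Bogomolnaia et al., 2005). This raises the question of which domains escape the impossibility.

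The method of Brandl et al. suggests a way to find out. For a fixed domain and a fixed number of agents, the axioms translate into a formula of linear real arithmetic, which an SMT solver can decide. A reduction lemma then lifts an impossibility from this base case to all larger electorates. To turn this into a decision procedure, one only needs to know how many agents have to be examined. For a related problem, Kalai and Muller (1977) proved that two agents always suffice.

We show that here there is no computable bound, and no decision procedure of any other kind. From a counter machine we construct a finite domain of weak preferences. If the machine does not halt, the domain admits deterministic rules satisfying the axioms for every number of agents. If it halts, the domain does not even admit randomized ones once the electorate is large. The reduction lemma is valid on all of these domains, so the difficulty lies entirely in locating the base case.

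The main obstacle is that weak strategyproofness says so little. A rule can defuse a manipulation by attaching an arbitrarily small risk to it. We overcome this by adding preference relations with only two indifference classes, whose incentive constraints hold certain probabilities exactly constant. The impossibility theorem for the unrestricted domain then forces these probabilities to be zero. In this way, we can compel every rule to grant prescribed vetoes. We use the vetoes to make the rule's tie-breaking follow the machine's computation, with counters stored in the numbers of agents who submit certain reports.

## 2 The Model

Let $A$ be a finite set of $m$ alternatives. A *preference relation* is a complete and transitive relation on $A$, and its *top class* is the set of its best alternatives. A *domain* $D$ is a nonempty set of preference relations. A *profile* for $n$ agents is an element of $D^n$.

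### 2.1 Social Decision Schemes

A *social decision scheme (SDS)* for $n$ agents on $D$ is a function $f\colon D^n\to\Delta(A)$, where $\Delta(A)$ is the set of lotteries over $A$. It is *anonymous* if permuting the agents never changes the lottery. It is *deterministic* if it always puts probability one on a single alternative.

### 2.2 Efficiency and Strategyproofness

For lotteries $p$ and $q$, write $p\succsim^{SD}q$ if
$$p(\{b: b\succsim a\})\ge q(\{b:b\succsim a\})\quad\text{for all }a\in A,$$
and $p\succ^{SD}q$ if, in addition, one of these inequalities is strict.

**Definition 1.** An SDS $f$ is *efficient* if there are no profile $R$ and lottery $p$ such that $p\succsim_i^{SD}f(R)$ for all agents $i$ and $p\succ_i^{SD}f(R)$ for some $i$.

**Definition 2.** An SDS $f$ is *(weakly) strategyproof* if there are no profiles $R,R'\in D^n$ that differ only in the report of one agent $i$ and satisfy $f(R')\succ_i^{SD}f(R)$, where $\succsim_i$ is his relation in $R$.

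These are the notions of Brandl et al. (2018). *Strong strategyproofness* (Gibbard, 1977) instead requires $f(R)\succsim_i^{SD}f(R')$. The two coincide for deterministic SDSs.

An efficient SDS gives probability zero to Pareto dominated alternatives. A deterministic SDS is efficient if it only returns Pareto optimal alternatives. We use two immediate consequences of strategyproofness.

- **(O1)** Suppose that the lotteries before and after a misreport are supported on the same two indifference classes of the agent's true relation. Then the misreport does not increase the probability of the better class.
- **(O2)** If the lottery is supported on the top class of a relation $\succsim$, this remains true when an agent switches to $\succsim$. Otherwise, he would gain by switching back.

## 3 The Result

Call $D$ a *possibility domain* if it admits an anonymous, efficient, and strategyproof SDS for every number of agents.

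**Theorem 1.** *There is an algorithm that maps every two-counter machine $M$ to a finite domain $D_M$ of weak preferences, containing complete indifference, with the following properties.*

1. *If $M$ does not halt, then for every $n$ there is a deterministic, anonymous, efficient, and strategyproof SDS on $D_M$.*
2. *If $M$ halts, then for all sufficiently large $n$ there is no anonymous, efficient, and weakly strategyproof SDS on $D_M$.*

**Corollary 1.** *For finite domains of weak preferences, the following hold.*

1. *Recognizing possibility domains is $\Pi^0_1$-complete and hence undecidable. It stays undecidable if SDSs must be strongly strategyproof or deterministic.*
2. *There is no computable function $\beta$ such that every domain on $m$ alternatives that is not a possibility domain already fails for some $n\le\beta(m)$.*
3. *If ZFC is consistent, some possibility domain cannot be proved to be one in ZFC.*

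*Proof.* For fixed $D$ and $n$, existence is decidable. Indeed, anonymity and strategyproofness are Boolean combinations of linear constraints, and efficiency excludes a computable list of supports (Brandl et al., 2018, Section 4.2). The problem is thus in $\Pi_1^0$. Theorem 1 reduces non-halting to each of the three versions. A bound $\beta$ would yield a decision procedure.

Finally, ZFC can verify each failure by a finite computation. If it were consistent and also proved every true possibility claim, enumerating its proofs would decide the problem. ∎

The problem becomes trivial as soon as one ingredient of the impossibility theorem is removed. Without anonymity, serial dictatorship works on every domain. If efficiency only excludes Pareto dominated alternatives, so does random serial dictatorship. Without ties, random dictatorship satisfies all the axioms.

Neutrality can be added, if it is understood as invariance under the relabelings that map the domain onto itself. To see this, put a new alternative $z$ into the worst class of every relation in $D_M$, and add one linear order with $z$ on top. It is the only linear order in the new domain, so the identity is the only such relabeling. Part 1 persists if we choose $z$ whenever this order is reported. Part 2 persists because $z$ is Pareto dominated at every old profile except that of complete indifference, where the lottery can be redefined freely.

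### 3.1 Related Results for Social Choice

Brandt and Lederer (2025) gave a short proof of the theorem by Brandl et al. Our argument uses the following strengthening of that theorem. Apart from the halting problem, it is the only result that the proof of Theorem 1 relies on.

**Theorem 2** (Brandt, 2027, Corollary 4)**.** *On the domain of all preference relations over four alternatives, no anonymous SDS for four agents is efficient and weakly strategyproof.*

Arguments that preserve a top class, such as (O2), are standard in this literature (see Brandt, 2027, Lemma 1).

The search for descriptions of well-behaved domains goes back at least to Kalai and Muller (1977), who treat nondictatorial welfare functions and voting procedures. Later characterizations for anonymous deterministic rules assume structure such as richness, generalized single-peakedness, or dependence on top choices only (Nehring and Puppe, 2005; Chatterji et al., 2013; Chatterji and Massó, 2018). By Corollary 1, no decidable characterization covers anonymous, efficient, and strategyproof rules on all finite domains of weak preferences.

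### 3.2 Related Results for Automated Reasoning

Tang and Lin (2009) proved impossibility theorems by combining induction with a base case checked by computer. Geist and Endriss (2011) gave a general reduction theorem for axioms on ranking sets. Base cases can be inconveniently large: a theorem of Holliday et al. (2022) needs at least eleven voters.

The closest technical precedent is by Larrauri (2025). He shows that it is undecidable whether the basic linear programming relaxation solves a promise constraint satisfaction problem. We borrow from this work the idea of storing the data of an undecidable problem in vectors of multiplicities. There, the constraints can be designed freely. Here, they must all arise from weak incentive constraints and efficiency, and they must survive randomization.

## 4 Proving the Result

We first develop the veto construction (Section 4.1). We then express a computation in terms of majority votes (Section 4.2) and combine the two (Section 4.3). Sections 4.4 and 4.5 prove the two parts of Theorem 1.

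As in Brandl et al., indifferent agents provide the induction step.

**Lemma 1.** *Suppose that $D$ contains complete indifference and admits an anonymous, efficient, and strategyproof SDS for $n$ agents. Then it admits one for every $n'\le n$.*

*Proof.* Fix the reports of $n-n'$ agents to complete indifference. All three properties are inherited. ∎

### 4.1 Menus and Vetoes

A *menu problem* consists of finite sets of *outcomes* $O$, *decoys* $J$, *types* $T$, and *roles* $\Omega$, together with the following data.

- Every type $t$ has a nonempty set of roles $\rho(t)$ and a score function $u_t\colon O\cup J\to\mathbb N$. Only the order of the scores matters.
- Every $Q\subseteq\Omega$ has a *menu* $E(Q)\subseteq O$. Menus shrink as roles are added, that is, $Q\subseteq Q'$ implies $E(Q')\subseteq E(Q)$. All menus contain a default outcome $\bot$.

We require that every type $t$ scores some outcome in $E(\rho(t))$ strictly above all decoys.

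A *type profile* $x$ is a finite multiset of types, and $\rho(x)$ is the union of their roles. A *solution* assigns to every nonempty $x$ an outcome $g(x)\in E(\rho(x))$ such that:

- **(S1)** $g(x)$ is Pareto optimal within $E(\rho(x))$. Moreover, for every decoy, some type in $x$ strictly prefers $g(x)$ to it.
- **(S2)** If $x'$ arises from $x$ when an agent of type $t$ changes his type or leaves, and $\rho(t)\subseteq\rho(x')$, then $u_t(g(x'))\le u_t(g(x))$.

In (S2), we necessarily have $\rho(x)\subseteq\rho(x')$.

We now associate a domain with the menu problem. Let $G=\{1,\dots,5\}$. For $\gamma\in(G\cup\{0\})^\Omega$, put $Z(\gamma)=\{r:\gamma_r=0\}$. The alternatives are

- the pairs $(o,\gamma)$ with $o\in E(Z(\gamma))$, and
- the pairs $(j,(1,\dots,1))$ with $j\in J$, which we also call decoys.

An alternative is *acceptable* to $t$ if $\rho(t)\subseteq Z(\gamma)$. Decoys are acceptable to no type. For $o\in E(Q)$, we write $o^Q$ for the alternative $(o,\gamma)$ in which $\gamma$ is $0$ on $Q$ and $1$ elsewhere.

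The domain consists of complete indifference and three kinds of relations.

- For each type $t$, the relation $\succsim_t$ orders the acceptable alternatives and the decoys by $u_t$. All other alternatives form a single class below them.
- For each $t$, each $r\in\rho(t)$, and each weak order $\unrhd$ on $G\cup\{0\}$, there is an *$r$-variant* of $t$. It orders the acceptable alternatives by $u_t$. Below them, it orders all other alternatives by applying $\unrhd$ to $\gamma_r$.
- For each role $r$ and nonempty $S\subseteq G$, the *bidder* relation $\succsim_{r,S}$ has two classes. The better one consists of the alternatives with $\gamma_r\in S$.

**Lemma 2.** *If a menu problem has a solution, then its domain admits a deterministic, anonymous, efficient, and strategyproof SDS for every $n$.*

*Proof.* If a relation has several of the above descriptions, fix one. Say that an agent has type $t$ if he reports $\succsim_t$ or a variant of $t$, and let $x$ be the resulting type profile. Return $(g(x),\gamma)$, using $\bot$ in place of $g(x)$ if $x$ is empty. Here $\gamma_r=0$ for $r\in\rho(x)$. For every other $r$, let $\gamma_r$ be the element of $G$ approved by the most bidders for $r$, with ties broken in a fixed order. This rule is anonymous.

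Suppose that every agent weakly prefers $(o',\gamma')$ to the returned alternative. If $x$ is nonempty, then $o'$ is not a decoy, by (S1). Hence $(o',\gamma')$ is acceptable to all types in $x$, and $o'\in E(\rho(x))$. By (S1), no agent with a type gains. Bidders for roles in $\rho(x)$ do not gain because $\gamma'_r=0$. Bidders for another role cannot gain without one of them losing, because $\gamma_r$ has the most approvals. So the rule is efficient.

Consider a misreport by an agent of type $t$. If one of his roles disappears, the new alternative is an unacceptable non-decoy and therefore worse. Otherwise, (S2) applies.

Finally, consider a bidder for $r$ who does not approve $\gamma_r$. If $r\in\rho(x)$, he cannot change $\gamma_r$. Otherwise, a misreport either sets $\gamma_r=0$ or fails to raise the count of any element he approves relative to that of the winner. In neither case does he gain. ∎

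The next lemma is the heart of the proof. It shows that every SDS satisfying the axioms has to respect the menus.

**Lemma 3.** *Let $f$ be an anonymous, efficient, and strategyproof SDS for $n\ge5$ agents on the domain of a menu problem. If four agents report $\succsim_t$, then $f$ only selects alternatives acceptable to $t$, whatever the others report.*

*Proof.* Fix $r\in\rho(t)$ and let the four agents be $1,\dots,4$. We show that $\gamma_r=0$ with probability one. Let $K$ be the top class of $\succsim_t$. It consists of acceptable alternatives and is also the top class of every variant of $t$. For nonempty $S\subseteq G$, let $A_S$ be the set of alternatives with $\gamma_r\in S$. Applying (O1) to one agent at a time gives:

$(*)$ For fixed reports of agents $1,\dots,4$, the probability of $A_S$ is largest when all other agents report $\succsim_{r,S}$.

Let $P$ be a quadruple of $r$-variants of $t$. Write $(S,P)$ for the profile in which agents $1,\dots,4$ report $P$ and all others report $\succsim_{r,S}$. Let $\mu(S,P)$ be the probability of $A_S$ at this profile. The remaining probability lies on $K$, whose elements Pareto dominate every alternative outside $K\cup A_S$.

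*Step 1: the probability is constant.* If $S=\{k\}$, the lottery is supported on two indifference classes of each variant. By (O1), applied in both directions, $\mu(\{k\},P)$ does not depend on $P$. Call this number $\mu_k$.

Now suppose that all four orders $\unrhd$ in $P$ rank the same $k\in G$ uniquely first. At $(G,P)$, the alternatives in $A_{\{k\}}$ Pareto dominate the rest of $A_G$. Thus $\mu(G,P)$ is the probability of $A_{\{k\}}$ there, which is at most $\mu_k$ by $(*)$. For all $k'\in S\subseteq G$, further uses of $(*)$ give
$$\mu_{k'}\le\mu(S,P)\le\mu(G,P)\le\mu_k .$$
Since $k$ and $k'$ are arbitrary, all $\mu_k$ have a common value $\mu$. Moreover, $\mu(S,P)=\mu$ for all $S$ and all such $P$.

*Step 2: the constant is zero.* Suppose that $\mu>0$, and let $S=\{1,2,3,4\}$. Extend any four weak orders on $S$ by putting $5$ first and $0$ last, and let $P$ consist of the corresponding variants. Define $f'$ to return the distribution of $\gamma_r$ at $(S,P)$, conditional on $A_S$. Then $f'$ is an anonymous SDS for four agents on all weak orders over $S$.

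The probability of $K$ is always $1-\mu$, so a manipulation of $f'$ would be a manipulation of $f$. Suppose that a lottery dominated the one returned by $f'$. Redistributing the probability within $A_S$ accordingly would leave the bidders indifferent and would contradict the efficiency of $f$. So $f'$ contradicts Theorem 2, and $\mu=0$.

*Step 3: the veto.* For $P$ as above, the lottery at $(G,P)$ is supported on $K$. By (O2), this stays true when agents $1,\dots,4$ switch to $\succsim_t$. By $(*)$, the set $A_G$ then has probability zero for all reports of the other agents. ∎

### 4.2 Encoding Computations

A *two-counter machine* $M$ has a finite set $\Sigma$ of states, including a start state $s_0$ and a halting state $s_h$, and finitely many transitions. A transition leads from a state $s$ to a state $s'\neq s$ and acts on one of two counters. It increments the counter, decrements it if it is positive, or checks that it is zero. The machine *halts* if some configuration $(s_h,k_1,k_2)$ is reachable from $(s_0,0,0)$. This problem is $\Sigma^0_1$-complete (Minsky, 1967).

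**Ballots.** The set $B$ of ballots consists of *registers* and *fillers*. The registers are $U$ and, for each state $s$, the three ballots $X^1_s$, $X^2_s$, and $W_s$. The fillers are the sign vectors in
$$F=\{+1,-1\}^{\Sigma\,\sqcup\,\{0,1,2\}}.$$
Let $F_k^\sigma$ be the set of fillers whose coordinate $k$ equals $\sigma$. A *ballot profile* $y$ is a finite multiset of ballots, and $y(H)$ is the number of its ballots in a set $H$. In state $s$, counter $i$ will have the value $y(X_s^i)/y(U)$.

**Issues.** Each ballot $b$ has a position $b(v)\in\{+1,0,-1\}$ on each issue $v$. The set $V$ of issues contains the following.

- A reference issue $c$. A filler $b$ has position $b_0$, and registers have position $-1$.
- An issue $v_s$ for each state $s$. A filler $b$ has position $b_s$. The registers $X_s^1,X_s^2,W_s,U$ have position $0$, and all other registers have position $-1$.
- A test issue $\theta_H$ for each $H\subseteq B$ such that $H\cap F=F_k^\sigma$ for some $k\ne0$ and some $\sigma$. Ballots in $H$ have position $+1$ and all others have position $-1$.

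Fillers never have position $0$. The *margin* of $v$ in $y$ is the sum of all positions on $v$.

**Clauses.** A *literal* is a pair $(v,\sigma)$ with $\sigma=\pm1$. Let $N_s$ be the set of ballots with position $-1$ on $v_s$. For sets of registers $P_1,\dots,P_l$, define
$$\begin{aligned}
\mathrm{half}(H)&=\{(\theta_H,+1),(\theta_{B\setminus H},+1)\},\\
\mathrm{tie}(s)&=\mathrm{half}(F_s^+\cup\{W_s\})\cup\mathrm{half}(N_s\cup\{W_s\}),\\
\mathrm{eq}_i(P_1,\dots,P_l)&=\mathrm{half}(F_i^+\cup P_1)\cup\dots\cup\mathrm{half}(F_i^+\cup P_l).
\end{aligned}$$

A *clause* is a set of literals that must not all hold. There are four kinds.

1. *Calibration.* For each test issue $\theta_H$ and sign $\sigma$, there is a clause $C=\{(c,\sigma),(\theta_H,-1)\}$. Fix fillers $b\in H$ and $b'\notin H$ with $b_0=\sigma$ and $b'_0=-\sigma$, and put $B_C=\{b,b'\}$. This clause *applies* only to profiles whose ballots lie in $B_C$.
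2. *Start.* The following clause applies to all profiles:
$$\mathrm{tie}(s_0)\cup\mathrm{eq}_1(\{X^1_{s_0}\},\emptyset)\cup\mathrm{eq}_2(\{X^2_{s_0}\},\emptyset)\cup\{(v_{s_0},-1)\}.$$
3. *Transition.* For each transition from $s$ to $s'$, the following clause applies to all profiles, with $\Gamma_i$ taken from Table 1:
$$\mathrm{tie}(s)\cup\mathrm{tie}(s')\cup\Gamma_1\cup\Gamma_2\cup\{(v_s,+1),(v_{s'},-1)\}.$$
4. *Halting.* The clause $\mathrm{tie}(s_h)\cup\{(v_{s_h},+1)\}$ applies to profiles with $y(U)>0$.

| Action on counter $i$ | $\Gamma_i$ |
|---|---|
| none | $\mathrm{eq}_i(\{X_s^i\},\{X_{s'}^i\})$ |
| increment | $\mathrm{eq}_i(\{X_s^i,U\},\{X_{s'}^i\})$ |
| decrement | $\mathrm{eq}_i(\{X_s^i\},\{X_{s'}^i,U\})$ |
| zero check | $\mathrm{eq}_i(\{X_s^i\},\{X_{s'}^i\},\emptyset)$ |

*Table 1. The literals that describe a transition.*

Let $\varphi_v(y)$ be the sign of the margin of $v$ whenever this margin is nonzero. Ties on $c$ and on test issues are resolved to $+1$. A tie on $v_s$ is resolved to $+1$ if and only if $y(U)=0$ or
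$$\bigl(s,\ y(X_s^1)/y(U),\ y(X_s^2)/y(U)\bigr)$$
is a reachable configuration. This rule has the following property.

- **(M)** If an agent has position $\sigma\ne0$ on $v$ and $\varphi_v=-\sigma$, then $\varphi_v=-\sigma$ also holds after he changes his ballot or leaves.

Indeed, if he keeps his position, neither the margin nor the tie-breaking changes. Otherwise, the margin moves strictly against him.

**Lemma 4.** *If $M$ does not halt, then $\varphi(y)$ never satisfies all literals of a clause that applies to $y$.*

*Proof.* For a calibration clause, the margin of $\theta_H$ is $\sigma$ times that of $c$. So $\varphi_c=\sigma$ implies $\varphi_{\theta_H}=+1$.

The literals in $\mathrm{half}(H)$ both hold exactly when $y(H)=y(B)/2$. Hence $\mathrm{tie}(s)$ implies that $v_s$ has margin zero, and $\mathrm{eq}_i(P_1,\dots,P_l)$ implies $y(P_1)=\dots=y(P_l)$.

If $y(U)=0$, all ties are resolved to $+1$ and the halting clause does not apply, so the claim follows. Let $y(U)>0$. If all literals of the start clause held, $(s_0,0,0)$ would be unreachable. For a transition clause, a reachable configuration would have an unreachable successor. For the halting clause, $M$ would halt. ∎

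### 4.3 The Restricted Domain

We now define a menu problem and let $D_M$ be its domain. Normally all issues are decided together. An agent can, however, call a referendum on a single issue. In a referendum, all agents on the same side have the same interests.

**Outcomes and decoys.** The outcomes are the *patterns* $\pi\in\{+1,0,-1\}^V$, the *announcements* $[v,\sigma]$ for all literals, the default $\bot$, and four auxiliary outcomes $o_1,\dots,o_4$. There are two decoys, $j_1$ and $j_2$.

**Roles.** The roles are

- $\mathrm{call}_v$ for each issue $v$ and $\mathrm{adv}_{v,\sigma}$ for each literal,
- $\mathrm{in}_C$ and $\mathrm{out}_C$ for each calibration clause $C$, and
- $\mathrm{unit}$ and $e_1,\dots,e_4$.

The set $\rho_0(b)$ of *basic roles* of a ballot $b$ contains $e_1,\dots,e_4$ and every $\mathrm{out}_C$ with $b\notin B_C$. For $b=U$, it also contains $\mathrm{unit}$.

**Types.** Every type has a ballot.

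- A *voter* $(b,Q)$ has ballot $b$ and roles $Q$. For every ballot, we allow $Q=\rho_0(b)$. For fillers, we also allow $Q=\rho_0(b)\cup\{\mathrm{in}_C\}$ for each calibration clause $C$, as well as every $Q\supseteq\rho_0(b)$ that contains a call role.
- For each issue $v$ and filler $b$, there is an *advocate* of $(v,b(v))$ with ballot $b$ and roles $\rho_0(b)\cup\{\mathrm{adv}_{v,b(v)}\}$.
- There are four *judges*. Judge $i$ has roles $\{\mathrm{call}_c,e_i\}$ and a fixed filler ballot. His position on $c$ is $+1$ for $i\le2$ and $-1$ otherwise.

Table 2 gives the scores.

| | Voter | Advocate on issue $v$ | Judge $i$ |
|---|---|---|---|
| pattern $\pi$ | 3 | 3 if $\pi_v=b(v)$, else 2 | 0 |
| $[w,\sigma]$ | 2 if $b(w)=\sigma$, else 1 | as a voter, plus 1 if $w=v$ | as a voter |
| $\bot$ | 1 | 1 | 1 |
| $o_k$ | 0 | 0 | 4 |
| $j_k$ | 0 | 0 | 3 if $i\equiv k \pmod 2$, else 1 |

*Table 2. The scores of a type with ballot $b$.*

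**Menus.** A role set $Q$ is *blocked* if it contains two call roles, or both $\mathrm{in}_C$ and $\mathrm{out}_C$ for some $C$. A clause $C$ is *active* at $Q$ if

- $Q$ contains $\mathrm{adv}_{v,-\sigma}$ for every $(v,\sigma)\in C$,
- $Q$ contains $\mathrm{in}_C$ if $C$ is a calibration clause, and
- $Q$ contains $\mathrm{unit}$ if $C$ is the halting clause.

If $Q$ is blocked, then $E(Q)=\{\bot\}$. Otherwise, $E(Q)$ consists of $\bot$ and

- every $o_k$ with $e_k\notin Q$,
- every $[v,\sigma]$ such that $Q$ contains no call role other than $\mathrm{call}_v$, and
- if $Q$ contains no call role, every pattern that does not satisfy all literals of any active clause.

Menus shrink as roles are added. Voters and advocates prefer $\bot$ to both decoys, and judge $i$ prefers each $o_k$ with $k\neq i$ to them. So this is a menu problem. It can be computed from $M$ without running $M$.

### 4.4 Possibility When the Machine Does Not Halt

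By Lemma 2, part 1 of Theorem 1 follows from the next lemma.

**Lemma 5.** *If $M$ does not halt, the menu problem has a solution.*

*Proof.* Let $x$ be a nonempty type profile with ballot profile $y$ and roles $Q$. Recall that the deviations in (S2) can only add roles. We distinguish four cases.

*Case 1: $Q$ is blocked.* Choose $\bot$. It is the only outcome on the menu, before and after any such deviation.

*Case 2: $Q$ is not blocked and misses some $e_k$.* Then only judges are present. Choose $o_k$ for the least such $k$. It gives all of them their highest score.

*Case 3: $Q$ is not blocked and contains $e_1,\dots,e_4$ and some $\mathrm{call}_v$.* Choose $[v,\varphi_v(y)]$. The menu consists of $\bot$ and the two announcements on $v$. The holder of the call role has a nonzero position, so some agent is on the winning side. This agent strictly prefers our choice to the other two. A deviation leads to $\bot$ or to an announcement on $v$. Agents with position $0$ are indifferent among these, and the others cannot gain by (M).

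*Case 4: $Q$ is not blocked and contains no call role.* If advocates on $v$ are present and all have the same position, let $\pi_v$ be that position. Otherwise, let $\pi_v=\varphi_v(y)$. Choose $\pi$.

To see that $\pi\in E(Q)$, note that no type in $x$ has a call role. So advocate roles are held only by advocates, $\mathrm{unit}$ is held only by voters with ballot $U$, and every ballot outside $B_C$ comes with $\mathrm{out}_C$. Every active clause $C$ therefore applies to $y$. If $\pi$ satisfies a literal $(v,\sigma)\in C$, then $\varphi_v(y)=\sigma$, because an advocate of $(v,-\sigma)$ is present. By Lemma 4, this cannot hold for all literals of $C$.

At $\pi$, everyone has score 3, except for advocates who face an opposing advocate and lose under $\varphi$. These have score 2. Any outcome that gives one of them score 3 lowers the score of the opposing advocate, so $\pi$ is Pareto optimal. After a deviation by a losing advocate, his opponent is still present and, by (M), $\varphi$ is still against him. Hence he cannot reach score 3.

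It remains to check the decoys. In all cases, voters and advocates strictly prefer our choice to them. If only judges are present, we are in Case 2 or Case 3. In Case 2, they all have score 4. In Case 3, all four judges are present. The two on the winning side have score 2, and each decoy gives score 1 to one of them. ∎

### 4.5 Impossibility When the Machine Halts

Let $n$ be even and large, and suppose that $f$ is an anonymous, efficient, and strategyproof SDS for $n$ agents on $D_M$. From now on, all profiles have size $n$, and an agent of type $t$ reports $\succsim_t$.

A role is *backed* in a type profile if it belongs to a type that occurs at least four times. If all roles in $Q$ are backed, Lemma 3 shows that $f$ only selects alternatives with $Q\subseteq Z(\gamma)$. Their outcomes lie in $E(Q)$.

A type profile $x$ is a *referendum on $v$* if

- $\rho(x)$ is not blocked, contains $\mathrm{call}_v$ and $e_1,\dots,e_4$, and consists of backed roles,
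- for each sign, some type with that position on $v$ occurs at least eight times, and
- $x$ contains either only judges or none.

The outcome of a referendum is always an announcement on $v$. The only other outcome on the menu is $\bot$, and alternatives with this outcome are Pareto dominated by $[v,+1]^{\rho(x)}$.

For each issue $v$, fix fillers $b_v^+$ and $b_v^-$ with positions $+1$ and $-1$. Let $Q_v$ consist of $\mathrm{call}_v$ and all roles that are neither call roles nor of the form $\mathrm{in}_C$. Given a ballot profile $y$, form its *canonical profile* for $v$ as follows. Ballots with position $\pm1$ become voters $(b_v^\pm,Q_v)$, and each ballot $b$ with position $0$ becomes the voter $(b,\rho_0(b))$.

Let $p_y(v,\sigma)$ be the probability of $[v,\sigma]$ at this profile. By construction, it depends only on the margin of $v$ and on the multiplicities of the ballots with position $0$. If both sides have at least eight ballots, the canonical profile is a referendum, so $p_y(v,+1)+p_y(v,-1)=1$.

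**Lemma 6.** *In every referendum $x$ on $v$ with ballot profile $y$, the probability of $[v,\sigma]$ is $p_y(v,\sigma)$.*

*Proof.* Let $Q\supseteq\rho(x)$ be unblocked, and let $b^\pm$ be fillers with positions $\pm1$ on $v$ and $\rho_0(b^\pm)\subseteq Q$. Let $\bar x$ arise from $x$ by changing every agent with position $\pm1$ to $(b^\pm,Q)$. We claim that $[v,+1]$ has the same probability at $x$ and $\bar x$.

Make the changes one at a time, starting with four agents of a type that has position $+1$ and occurs at least eight times. During these first four changes, all roles in $\rho(x)$ remain backed. Afterwards, all roles in $Q$ are backed. Throughout, alternatives with outcome $\bot$ are Pareto dominated by $[v,+1]^Q$, so the outcome is an announcement on $v$.

During the first four changes, the selected alternatives are acceptable to the mover's old type. By (O1), the probability of $[v,+1]$ cannot increase. During each later change, they are acceptable to both his old and his new type, and both types strictly prefer the same announcement. By (O1) in both directions, the probability is unchanged.

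Hence the probability at $\bar x$ is at most that at $x$. Starting with four agents with position $-1$ gives the reverse inequality. This proves the claim.

If $\rho(x)$ contains no role $\mathrm{in}_C$, the lemma follows by taking $Q=Q_v$ and $b^\pm=b_v^\pm$. Otherwise, $x$ has no judges and uses exactly the two fillers in $B_C$. Deleting all roles of the form $\mathrm{in}_C$ from its types gives a referendum $x'$ with the same ballots. Apply the claim to both $x$ and $x'$, with $Q=\rho(x)$ and these two fillers. They lead to the same profile, so the first case, applied to $x'$, completes the proof. ∎

Next, we show that the numbers $p_y$ obey the clauses. Put $L=12|V|+4$.

**Lemma 7.** *Let $C$ be a clause and $y$ a ballot profile. If $C$ is a calibration clause, assume that $y$ consists of the two ballots in $B_C$, each at least $L$ times. Otherwise, assume that $y(U)=4$ and that every filler occurs at least $L$ times. Then*
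$$\sum_{(v,\sigma)\in C}\bigl(1-p_y(v,\sigma)\bigr)\ge1 .$$

*Proof.* Build a type profile $x$ with ballots $y$. For each filler occurring in $y$ and each issue in $C$, use twelve advocates with this ballot and issue. All other agents are voters with their basic roles, together with $\mathrm{in}_C$ if $C$ is a calibration clause. Then $Q=\rho(x)$ is unblocked, all its roles are backed, and $C$ is active at $Q$.

Let $\alpha(v,\sigma)$ be the probability that the advocates of $(v,\sigma)$ get score 3 at $x$. Since $C$ is active and involves at least two issues, no outcome in $E(Q)$ gives score 3 to the advocates of all its literals. Thus
$$\sum_{(v,\sigma)\in C}\bigl(1-\alpha(v,\sigma)\bigr)\ge1,$$
and it suffices to show that $\alpha(v,\sigma)\ge p_y(v,\sigma)$.

Let four advocates of $(v,\sigma)$ with the same ballot $b$ switch, one at a time, to the voter type $(b,\rho_0(b)\cup\{\mathrm{call}_v\})$. In all five profiles along the way, the roles in $Q$ are backed. Among the alternatives that can therefore be selected, two kinds are Pareto dominated.

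- Those with outcome $\bot$ are dominated by $[v,\sigma]^{Q\cup\{\mathrm{call}_v\}}$.
- Those with outcome $[w,\tau]$ for $w\ne v$ are dominated by $\pi^Q$, where $\pi_w=\tau$ and all other entries are $0$. This pattern lies in $E(Q)$ because every clause involves at least two issues. The original voters strictly prefer it, and the advocates weakly prefer it. The agents who have switched find both alternatives unacceptable and are indifferent.

Only patterns and announcements on $v$ remain. They give an advocate of $(v,\sigma)$ score 2 or 3. By (O1), none of the four switches increases his probability of score 3. The last profile is a referendum on $v$, where this probability is $p_y(v,\sigma)$ by Lemma 6. ∎

So far, nothing prevents $f$ from tossing a fair coin on every tied issue. The decoys rule this out.

**Lemma 8.** *If $y(H)=n/2$ for a test issue $\theta_H$, then $p_y(\theta_H,+1)=1$.*

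*Proof.* Consider a profile of judges with $n/2$ agents on each side of $c$ and at least eight of each type. It is a referendum on $c$. For every judge, the two announcements have scores 2 and 1, while the two decoys have scores 3 and 1. If both announcements had positive probability, moving a small equal amount from each of them to the two decoys would make every judge strictly better off. By efficiency, one announcement $[c,\sigma]$ is certain.

No ballot has position $0$ on $c$. So, by Lemma 6, $p_{y'}(c,\sigma)=1$ whenever $c$ has margin zero in $y'$.

Take the calibration clause $C=\{(c,\sigma),(\theta_H,-1)\}$, and let $y'$ contain each ballot of $B_C$ exactly $n/2$ times. Lemma 7 gives $p_{y'}(\theta_H,-1)=0$ and hence $p_{y'}(\theta_H,+1)=1$. No ballot has position $0$ on $\theta_H$, so this holds whenever its margin is zero. ∎

*Proof of Theorem 1, part 2.* Fix a halting run of $M$. By Lemma 1, it suffices to derive a contradiction for one even $n$, which we choose large relative to $M$ and this run.

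Say that $y$ *represents* the configuration $(s,k_1,k_2)$ if $v_s$ has margin zero and
$$y(U)=4,\qquad y(X_s^1)=4k_1,\qquad y(X_s^2)=4k_2,\qquad y(W_s)=4(k_1+k_2+1).$$
All profiles that represent the configuration have the same value of $p_y(v_s,+1)$. Call the configuration *certain* if this value is one.

Consider the start clause together with the first configuration, a transition clause together with the two configurations of a corresponding step, or the halting clause together with the last configuration. In each case, we construct a ballot profile $y$.

Set the registers of the configurations involved as displayed above, and set all other registers to zero. The sets $P_1,\dots,P_l$ in any $\mathrm{eq}_i$ of the clause then have a common count $a_i$, because the run is valid. Choose the fillers so that each occurs at least $L$ times and
$$y(F_s^+)=n/2-y(W_s),\qquad y(F_i^+)=n/2-a_i$$
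for the states $s$ and counters $i$ that appear in the clause.

This is possible for large $n$. After reserving $L$ copies of each filler, $n-O(1)$ fillers remain to be chosen. Each prescribed coordinate must be $+1$ for $n/2-O(1)$ of them, and different coordinates can be assigned independently.

For each state $s$ involved, we have
$$y(N_s)+y(W_s)=n-y(F_s^+)-4(k_1+k_2+1)=n/2 .$$
Hence $y$ represents the configurations involved, and $y(H)=n/2$ for every test issue $\theta_H$ in the clause. By Lemma 8, all test literals of the clause have value one.

We now apply Lemma 7. For the start clause, it gives $p_y(v_{s_0},-1)=0$, so the first configuration is certain. For a transition clause, it gives
$$p_y(v_{s'},+1)\ge p_y(v_s,+1).$$
By induction, every configuration of the run is certain. For the halting clause, however, it gives $p_y(v_{s_h},+1)=0$. This is a contradiction. ∎

## 5 Conclusion

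We have shown that the finite domains of weak preferences on which anonymity, efficiency, and weak strategyproofness are compatible for every number of agents cannot be recognized by an algorithm. SMT solving remains complete for refutation: if the axioms fail on a domain, trying one number of agents after another eventually reveals this. But there is no computable point at which an unsuccessful search may be stopped, and no sound, effective proof system establishes all true possibility results.

The domains we construct are very large and artificial. The theorem therefore does not settle any particular natural domain. In particular, we leave open the question of Brandl et al. whether their impossibility extends to random assignment with ties. It would also be interesting to find structural conditions on domains under which a computable number of agents suffices, and to know whether Theorem 1 survives when only the supports of lotteries matter for manipulation. Lemma 3 compares probabilities and does not carry over directly to that setting.
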